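# A SHARP STEP-SIZE CONDITION FOR AN ERGODIC METHOD FOR CONVEX OPTIMIZATION OVER THE FIXED POINT SET

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the iteration $x_{n+1}=T(x_n-\lambda_ng_n)$, $g_n\in\partial f(x_n)$, for minimizing a continuous convex function $f$ over the fixed point set of an arbitrary nonexpansive mapping $T$ on a Hilbert space. Iiduka proved that its weighted averages converge weakly if the values $f(x_n)$ eventually stay at or above the optimal value. We replace this hypothesis on the iterates by one on the step sizes. To every solvable problem we attach a concave function $\delta$ that measures how far the optimal value drops when the constraint is relaxed. For nonincreasing, nonsummable, square-summable step sizes and subgradients of at most linear growth, the averages converge weakly to a solution if $\sum_n n(\lambda_n-\lambda_{n+1})\delta(1/n)<\infty$. Such step sizes always exist. The condition is sharp in infinite dimension: for every possible nonzero bound on $\delta$ and every such step-size sequence that violates the condition, some problem obeys the bound up to a constant and has bounded iterates whose averages do not converge weakly.

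**Key words:** *convex optimization problem, nonexpansive mapping, fixed point, ergodic algorithm, gap function, weak convergence*

**Mathematics Subject Classification:** *47H09, 47J25, 90C25*

## 1 Introduction

This paper concerns the following problem in a real Hilbert space $H$. Given a continuous convex function $f\colon H\to\mathbb R$ and a nonexpansive mapping $T\colon H\to H$,

$$\text{find a point in } S:=\operatorname*{argmin}_{x\in \mathrm{Fix}(T)}f(x). \tag{1.1}$$

The optimal value is denoted by $f^\star$. Yamada's hybrid steepest descent method [17] solves (1.1) when $\nabla f$ is strongly monotone and Lipschitz continuous. Less is known when $f$ is merely convex. In finite dimension, with a bounded fixed point set and further conditions, the distance from the iterates to $S$ tends to zero [15]. For relaxed quasi-firmly nonexpansive mappings and bounded iterates, the methods of [13] have a subsequence converging weakly to a solution. Convergence of the whole sequence is obtained there under strong convexity, or strict convexity in finite dimension.

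Building on Bruck's ergodic iteration [8], Iiduka [12] treated an arbitrary nonexpansive $T$ by averaging the points $x_{n+1}=T(x_n-\lambda_n\nabla f(x_n))$ with the weights $\lambda_n$. The step sizes are nonincreasing and square-summable but not summable. Theorem 3.2 of [12] states that the averages converge weakly to a solution if the gradients are bounded along the iterates and

$$f(x_n)\ge f^\star\quad\text{for all sufficiently large } n. \tag{1.2}$$

Condition (1.2) is a property of the run rather than of the data. It can fail in very simple problems, because the iterates are in general infeasible.

Conditions on the data are available for penalty and diagonal methods. They go back to Cabot [9] and Attouch and Czarnecki [1] (see also [2]), and were extended to monotone operators by Boţ and Csetnek [7]. The recent convergence theorems in [6, 10] rest on conditions of this type. For the operator $I-T$, the condition of [6] reads

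$$\sum_{n=1}^\infty\ \sup_{x\in H}\big\{\lambda_n\langle p,x-u\rangle-\langle x-T(x),x-u\rangle\big\}<\infty, \tag{1.3}$$

where $u$ is a solution and $p$ is normal to $\mathrm{Fix}(T)$ at $u$. This restricts the problem as well as the step sizes, since every term may be infinite (Example 5.3).

Our goal is to find out which step sizes make the method of [12] converge without (1.2) or (1.3). We attach to every solvable problem a concave function $\delta$ with $\delta(0+)=0$, and we consider the condition

$$\sum_{n=1}^\infty n(\lambda_n-\lambda_{n+1})\,\delta(1/n)<\infty. \tag{1.4}$$

For step sizes as in [12], we prove the following.

- If (1.4) holds and the subgradients grow at most linearly, then the averages converge weakly to a solution. If $T$ is averaged, so do the iterates (Theorem 3.2). We assume no differentiability, error bound, compactness, or boundedness of the iterates. The theorem also contains that of [12].
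- Every solvable problem admits step sizes satisfying (1.4) (Corollary 3.4).
- In infinite dimension, (1.4) is necessary and sufficient for convergence on the whole class of problems whose function $\delta$ is at most of a given order (Theorem 4.1 and Corollary 4.2).

Several of our tools are known. Restricted gap functions appear in [14], and lower bounds for the outer objective in terms of an inner gap appear in [10]. The passage from distance estimates to weak convergence of averages follows Baillon [3], Passty [16] and Iiduka [12]. Counterexamples built by Kirszbraun extension go back to Genel and Lindenstrauss [11]. The new step in the convergence proof is to test the gap only on the sublevel set $\{f\le f^\star\}$. On that set, the mean of $N$ consecutive iterates has gap $O(1/N)$, although the step sizes may be much larger than $1/N$.

Section 2 collects preliminaries and defines $\delta$. Section 3 gives the algorithm and its convergence analysis. Section 4 proves the necessity of (1.4), and Section 5 contains examples.

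## 2 Preliminaries

The facts quoted in Subsections 2.1 and 2.2 can be found in [4].

### 2.1 Convexity and Moduli

A continuous convex function $f\colon H\to\mathbb R$ is weakly lower semicontinuous, is Lipschitz continuous near each point, and has a subgradient at each point. In particular, it is bounded below on bounded sets. Let $U$ be nonempty, closed and convex, and let $\mu>0$. The mapping $J(w):=\operatorname{argmin}_{v\in U}\{\mu f(v)+\frac12\|v-w\|^2\}$ is nonexpansive, and $y=J(w)$ satisfies

$$\langle y-w,x-y\rangle\ge\mu\,(f(y)-f(x))\quad(x\in U). \tag{2.1}$$

A *modulus* is a concave, nondecreasing function $\omega\colon[0,\infty)\to[0,\infty)$ with $\omega(0)=\omega(0+)=0$. It satisfies $\omega(t\epsilon)\le\max\{1,t\}\,\omega(\epsilon)$ for $t,\epsilon\ge0$. Hence $n\,\omega(1/n)$ is nondecreasing in $n$.

### 2.2 Fixed Points and Nonexpansivity

Let $T$ be nonexpansive and let $v\in\mathrm{Fix}(T)$. Then $T$ maps each closed ball centered at $v$ into itself. Expanding $\|T(y)-v\|^2\le\|y-v\|^2$ gives

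$$\langle y-T(y),y-v\rangle\ge\tfrac12\|y-T(y)\|^2\quad(y\in H). \tag{2.2}$$

We call $T$ *averaged* if $T=(1-\alpha)I+\alpha T_0$ with $\alpha\in(0,1)$ and $T_0$ nonexpansive. In that case,

$$\|T(y)-v\|^2\le\|y-v\|^2-\tfrac{1-\alpha}{\alpha}\|y-T(y)\|^2. \tag{2.3}$$

We use three classical theorems.

- *Demiclosedness.* If $y_n\rightharpoonup y$ and $y_n-T(y_n)\to0$, then $y\in\mathrm{Fix}(T)$.
- *Browder's theorem.* A nonexpansive self-mapping of a nonempty bounded closed convex set has a fixed point.
- *Kirszbraun–Valentine theorem.* A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.

### 2.3 A Gap Function on the Sublevel Set

Fix $u\in S$ and $\rho>0$, and put

$$U:=\{x\in H:\|x-u\|\le\rho\},\qquad V:=\{y\in U: f(y)\le f^\star\}.$$

For $x\in H$ and $\epsilon\ge0$, define

$$G(x):=\sup_{y\in V}\langle y-T(y),x-y\rangle,\qquad \delta(\epsilon):=\sup\{f^\star-f(x):x\in V,\ G(x)\le\epsilon\}.$$

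Thus $G$ is the gap function of the variational inequality for $I-T$ over $V$. The number $\delta(\epsilon)$ is the drop in the optimal value when the constraint is relaxed to $G(x)\le\epsilon$. The function $G$ is finite, convex and nonnegative, and $G(u)=0$ by (2.2).

**Lemma 2.1.**

(a) *The function $\delta$ is a modulus.*

(b) *If $R\ge\rho$ and $\|x-u\|\le R$, then $f^\star-f(x)\le (R/\rho)\,\delta(\rho G(x)/R)$.*

(c) *Either $\delta\equiv0$, or there is $c>0$ with $\delta(\epsilon)\ge c\sqrt\epsilon$ on $[0,1]$.*

*Proof.* (a) Clearly $\delta$ is finite, nonnegative and nondecreasing. It is concave because $V$, $G$ and $f$ are convex. Suppose that $\delta(0+)>0$. Then there are $\eta>0$ and $w_n\in V$ with $G(w_n)\to0$ and $f(w_n)\le f^\star-2\eta$. The points $y_n:=(w_n+u)/2\in V$ satisfy $f(y_n)\le f^\star-\eta$. By (2.2),

$$\tfrac12\|y_n-T(y_n)\|^2\le\langle y_n-T(y_n),y_n-u\rangle=\langle y_n-T(y_n),w_n-y_n\rangle\le G(w_n)\to0.$$

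A weak cluster point of $(y_n)$ is therefore a fixed point at which $f\le f^\star-\eta$. This is impossible.

(b) We may assume $f(x)<f^\star$. Put $t:=\rho/R$ and $x':=u+t(x-u)$. By convexity, $x'\in V$, $G(x')\le tG(x)$, and $f^\star-f(x')\ge t(f^\star-f(x))$. The claim follows.

(c) By (2.2), for all $x$ and $y$,

$$\langle y-T(y),x-y\rangle\le\|y-T(y)\|\,\|x-u\|-\tfrac12\|y-T(y)\|^2\le\tfrac12\|x-u\|^2.$$

Hence $G(x)\le\frac12\|x-u\|^2$. If $\delta\not\equiv0$, take $w\in V$ with $f(w)<f^\star$. The points $u+t(w-u)$ show that $\delta(t^2\rho^2/2)\ge t(f^\star-f(w))$ for $t\in[0,1]$. Since $\delta$ is nondecreasing, this gives the bound. □

## 3 Ergodic Iteration Method and Its Convergence Analysis

We work under the following assumptions:

(A1) $f\colon H\to\mathbb R$ is continuous and convex;

(A2) $T\colon H\to H$ is nonexpansive;

(A3) $S\ne\emptyset$.

The step sizes $\lambda_n>0$ satisfy

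$$\text{(i) } \lambda_{n+1}\le\lambda_n\ (n\ge1),\qquad\text{(ii) }\sum_{n=1}^\infty\lambda_n=\infty,\qquad\text{(iii) }\sum_{n=1}^\infty\lambda_n^2<\infty.$$

We write $\Lambda_{m,n}:=\sum_{k=m}^n\lambda_k$ and $\Lambda_n:=\Lambda_{1,n}$. The method is Algorithm 3.1 of [12], with subgradients in place of gradients.

**Algorithm 3.1.**

Step 0. Take any $x_1\in H$ and set $n:=1$.

Step 1. Select $g_n\in\partial f(x_n)$ and compute

$$x_{n+1}:=T(x_n-\lambda_ng_n),\qquad z_n^{(m)}:=\frac1{\Lambda_{m,n}}\sum_{k=m}^n\lambda_kx_k\quad(1\le m\le n).$$

Increase $n$ by one and repeat Step 1.

We also require

(A4) there is $K\ge 0$ with $\|g_n\|\le K(1+\|x_n\|)$ for all $n$.

This holds if $(g_n)$ is bounded. It holds for every run if $f$ or $\nabla f$ is Lipschitz continuous.

**Theorem 3.2.** *Assume* (A1)–(A4), (i)–(iii), *and one of the following conditions:*

(C1) *for some $u\in S$ and $\rho>0$, the function $\delta$ satisfies* $\displaystyle\sum_{n=1}^\infty n(\lambda_n-\lambda_{n+1})\delta(1/n)<\infty$;

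(C2) $\displaystyle\sum_{n=1}^\infty\lambda_n\max\{f^\star-f(x_n),0\}<\infty$.

*Then the following hold.*

(a) [Boundedness] *The sequence $(x_n)$ is bounded, the series $\sum_n\lambda_n(f(x_n)-f^\star)$ converges, and $\lim_n\|x_n-v\|$ exists for every $v\in S$.*

(b) [Estimates for the averages] *There are numbers $\varepsilon_m\to0$ such that, for all $m\le n$,*

$$f(z_n^{(m)})-f^\star\le\frac{\varepsilon_m}{\Lambda_{m,n}},\qquad\|z_n^{(m)}-T(z_n^{(m)})\|^2\le\frac{\varepsilon_m}{\Lambda_{m,n}}.$$

(c) [Convergence of the averages] *There is $z\in S$ such that $(z_n^{(m)})_{n\ge m}$ converges weakly to $z$ for every $m$.*

(d) [Convergence of the iterates] *If $T$ is averaged, then $(x_n)$ converges weakly to $z$.*

*Proof.* For $y\in H$, nonexpansivity gives

$$\|x_{k+1}-T(y)\|^2\le\|x_k-y\|^2+2\lambda_k\langle y-x_k,g_k\rangle+\lambda_k^2\|g_k\|^2.$$

Expanding $\|x_k-T(y)\|^2=\|(x_k-y)+(y-T(y))\|^2$, we rewrite this as

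$$\begin{aligned}2\langle y-T(y),x_k-y\rangle+\|y-T(y)\|^2\le{}&\|x_k-T(y)\|^2-\|x_{k+1}-T(y)\|^2\\&+2\lambda_k\langle y-x_k,g_k\rangle+\lambda_k^2\|g_k\|^2.\end{aligned}\tag{3.1}$$

(a) Under (C1), take $u$ and $\rho$ as given there. Under (C2), take any $u\in S$ and $\rho:=1$. Put $r_k:=f^\star-f(x_k)$ and, for $n\ge0$,

$$W_n:=\rho^2+\|x_1-u\|^2+\sum_{k=1}^n\big(2\lambda_kr_k+\lambda_k^2\|g_k\|^2\big),\qquad Q_n:=\max_{0\le k\le n}W_k.$$

If $f(y)\le f^\star$, then $\langle y-x_k,g_k\rangle\le r_k$. For such $y$, the last two terms of (3.1) add up to at most $W_k-W_{k-1}$. In particular,

$$\|x_{k+1}-v\|^2-\|x_k-v\|^2\le W_k-W_{k-1}\quad(v\in S), \tag{3.2}$$

and therefore

$$\rho^2+\|x_{n+1}-u\|^2\le W_n\quad(n\ge0). \tag{3.3}$$

We proceed in three steps.

(I) *Estimate for unweighted sums.* Let $m\le n$, $N:=n-m+1$, and $\bar x:=N^{-1}\sum_{k=m}^nx_k$. For $y\in V$ we have $T(y)\in U$, so (3.3) gives

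$$\|x_m-T(y)\|^2\le(\|x_m-u\|+\rho)^2\le2W_{m-1}.$$

Summing (3.1) from $k=m$ to $n$, we obtain

$$2N\langle y-T(y),\bar x-y\rangle\le2W_{m-1}+(W_n-W_{m-1})\le2Q_n.$$

Thus $G(\bar x)\le Q_n/N$. By (3.3), $R:=\sqrt{Q_n}$ satisfies $R\ge\rho$ and $\|\bar x-u\|\le R$. Lemma 2.1(b) now yields

$$f^\star-f(\bar x)\le\frac R\rho\,\delta\Big(\frac{\rho R}N\Big)\le\frac R\rho\max\{1,\rho R\}\,\delta(1/N)\le C_0Q_n\,\delta(1/N),$$

where $C_0:=\max\{1,\rho^{-2}\}$. Put $\Delta_n:=n\delta(1/n)$, which is nondecreasing. By the convexity of $f$,

$$\sum_{k=m}^nr_k\le N(f^\star-f(\bar x))\le C_0Q_n\Delta_N\le C_0Q_n\Delta_n. \tag{3.4}$$

(II) *Estimate for weighted sums.* We show that there are numbers $\sigma_m\to0$ with

$$W_n-W_{m-1}\le\sigma_mQ_n\quad(1\le m\le n). \tag{3.5}$$

Assume (C1), and put $\tau_m:=\sum_{k\ge m}(\lambda_k-\lambda_{k+1})\Delta_k$, so that $\tau_m\to0$. Since $\lambda_k\downarrow0$ and $(\Delta_k)$ is nondecreasing, $\lambda_n\Delta_n\le\tau_n$. Summation by parts and (3.4) give

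$$\sum_{k=m}^n\lambda_kr_k=\sum_{k=m}^{n-1}(\lambda_k-\lambda_{k+1})\sum_{i=m}^kr_i+\lambda_n\sum_{i=m}^nr_i\le C_0\tau_mQ_n.$$

Under (C2), the same bound holds with $\tau_m:=\sum_{k\ge m}\lambda_k\max\{r_k,0\}$, because $C_0Q_n\ge1$.

By (A4) and (3.3), there is a constant $K_1$ with $\|g_k\|^2\le K_1Q_n$ for all $k\le n$. Hence (3.5) holds with $\sigma_m:=2C_0\tau_m+K_1\sum_{k\ge m}\lambda_k^2$.

(III) *Convergence of $(W_n)$.* Fix $m$ with $\sigma_m\le1/2$. For $n\ge m$, (3.5) gives $W_k\le Q_{m-1}+Q_n/2$ for all $k\le n$. Hence $Q_n\le2Q_{m-1}$, and $Q:=\sup_nQ_n$ is finite. By (3.3) and (A4), the sequences $(x_n)$ and $(g_n)$ are bounded.

For every $m$, (3.5) now gives $\limsup_nW_n\le W_{m-1}+\sigma_mQ$. Taking the lower limit in $m$ shows that $(W_n)$ converges. By (iii), the series $\sum_k\lambda_kr_k$ converges as well. Finally, for $v\in S$, the sequence $\|x_{n+1}-v\|^2-W_n$ is nonincreasing by (3.2) and is bounded below. So $\lim_n\|x_n-v\|$ exists.

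(b) Let $M:=\sup_n\|g_n\|$, $R:=\sup_n\|x_n-u\|$, and $y:=z_n^{(m)}$. By convexity,

$$\Lambda_{m,n}(f(y)-f^\star)\le\sup_{l\ge m}\Big|\sum_{k=m}^l\lambda_kr_k\Big|,$$

and the right-hand side tends to $0$ as $m\to\infty$ by (a).

Both $\|x_k-y\|$ and $\|x_k-T(y)\|$ are at most $2R$. Multiply (3.1) by $\lambda_k$ and sum from $k=m$ to $n$. The inner products on the left add up to zero, and (i) gives

$$\Lambda_{m,n}\|y-T(y)\|^2\le4R^2\lambda_m+(4MR+\lambda_1M^2)\sum_{k\ge m}\lambda_k^2.$$

This bound also tends to $0$. Let $\varepsilon_m$ be the larger of the two bounds.

(c) Call a sequence of pairs $m_i\le n_i$ *admissible* if either $m_i$ is constant and $n_i\to\infty$, or $m_i\to\infty$ and $\inf_i\Lambda_{m_i,n_i}>0$. In both cases $\varepsilon_{m_i}/\Lambda_{m_i,n_i}\to0$. By (b), demiclosedness and weak lower semicontinuity, every weak cluster point of $(z_{n_i}^{(m_i)})$ lies in $S$.

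Let $v$ and $v'$ be such cluster points, possibly for different admissible sequences. By (a), $\langle x_n,v-v'\rangle$ has a limit. Its weighted averages along any admissible sequence have the same limit. Hence $\langle v,v-v'\rangle=\langle v',v-v'\rangle$, that is, $v=v'$. Thus the bounded sequences $(z_{n_i}^{(m_i)})$ all converge weakly to one point $z\in S$.

(d) Put $w_n:=x_n-\lambda_ng_n$. By (a), $\|w_n-u\|$ and $\|T(w_n)-u\|$ have the same limit. So (2.3) gives $w_n-T(w_n)\to0$, and hence $x_n-T(x_n)\to0$. Let $x_{m_i}\rightharpoonup w$ along a subsequence. Then $w\in\mathrm{Fix}(T)$, and it suffices to show that $w=z$.

Fix $t>0$, and let $n_i$ be the least $n\ge m_i$ with $\Lambda_{m_i,n}\ge t$. These pairs are admissible. Since $\|x_{k+1}-w\|\le\|x_k-w\|+M\lambda_k$, we have

$$\|x_k-w\|\le\|x_{m_i}-w\|+Mt\quad(m_i\le k\le n_i). \tag{3.6}$$

Let $\ell:=\lim_n\|x_n-z\|^2$, and consider the identity

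$$\|x_k-w\|^2=\|x_k-z\|^2+2\langle x_k-z,z-w\rangle+\|z-w\|^2.$$

Along $k=m_i$, this tends to $\ell-\|z-w\|^2$. Its weighted average over $m_i\le k\le n_i$ tends to $\ell+\|z-w\|^2$, because $z_{n_i}^{(m_i)}\rightharpoonup z$. Therefore (3.6) gives

$$(\ell+\|z-w\|^2)^{1/2}\le(\ell-\|z-w\|^2)^{1/2}+Mt.$$

Letting $t\downarrow0$, we obtain $w=z$. □

**Remark 3.3.** The hypotheses of [12, Theorem 3.2] imply (A1)–(A4) and (C2), so that theorem is a special case. (Its remaining assertion follows from $\|x_{n+1}-T(x_n)\|\le M\lambda_n$.) Condition (C1) involves only the data and the step sizes. With $\Delta_0:=0$, an interchange of summations gives

$$\sum_{n}n(\lambda_n-\lambda_{n+1})\delta(1/n)=\sum_n\lambda_n(\Delta_n-\Delta_{n-1})\le\sum_n\lambda_n\delta(1/n). \tag{3.7}$$

So (C1) holds whenever the last series converges. For $\lambda_n=1/n$, (C1) is equivalent to $\int_0^1\delta(\epsilon)\,d\epsilon/\epsilon<\infty$.

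**Corollary 3.4.** *For every problem satisfying* (A1)–(A3), *there are step sizes satisfying* (i)–(iii) *and* (C1). *With these step sizes, the conclusions of Theorem 3.2 hold for every run satisfying* (A4).

*Proof.* By Lemma 2.1(a), there are integers $1=n_0<n_1<\cdots$ with $n_{j+1}\ge2n_j$ for $j\ge0$ and $\delta(1/n_j)\le2^{-j}$ for $j\ge1$. Put $\lambda_n:=1/n_{j+1}$ for $n_j\le n<n_{j+1}$. The step sizes in each block add up to a number in $[1/2,1]$, and $\lambda_n\le1/n$. So (i)–(iii) hold, and the last series in (3.7) converges. □

## 4 Necessity of the Step-Size Condition

We now show that (C1) cannot be weakened. By Lemma 2.1, every nonzero function $\delta$ is one of the moduli $\omega$ allowed below.

**Theorem 4.1.** *Let $H$ be infinite-dimensional, and let $\omega$ be a modulus with $\omega(\epsilon)\ge c\sqrt\epsilon$ on $[0,1]$ for some $c>0$. Suppose that $(\lambda_n)$ satisfies* (i)–(iii) *and*

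$$\sum_{n=1}^\infty n(\lambda_n-\lambda_{n+1})\,\omega(1/n)=\infty. \tag{4.1}$$

*Then there are a continuous linear function $f$, a nonexpansive mapping $T$ with bounded range, a radius $\rho>0$, and a point $x_1$ with the following properties.*

(a) [Bound on $\delta$] *We have $0\in S$, and the function $\delta$ defined by $u=0$ and $\rho$ satisfies $\delta\le C\omega$ on $[0,1]$ for some constant $C$.*

(b) [Failure of convergence] *The iterates of Algorithm 3.1 are bounded, but $(z_n^{(m)})_{n\ge m}$ does not converge weakly for any $m$.*

*Proof.* We prescribe the iterates, together with some test points that enforce (a), and then extend. There are five steps.

(I) *The heights.* Put $\theta_n:=\min\{\omega(1/n),1/\Lambda_n\}$. Then $\theta_n\downarrow0$, and $n\theta_n$ is nondecreasing. By (iii) and the Cauchy–Schwarz inequality, $\theta_n\ge c_1/\sqrt n$ for some $c_1>0$. We claim that

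$$\sum_{k=1}^\infty(\lambda_k-\lambda_{k+1})\,k\theta_k=\infty. \tag{4.2}$$

Indeed, we have

$$\Lambda_n\theta_n=\sum_k(\lambda_k-\lambda_{k+1})\min\{k,n\}\theta_n,\qquad \min\{k,n\}\theta_n\le k\theta_k.$$

If (4.2) failed, dominated convergence would give $\Lambda_n\theta_n\to0$. Then $\theta_n=\omega(1/n)$ for large $n$, contradicting (4.1).

Let $(P_n)_{n\ge0}$ be the least concave majorant of the sequence $0,\theta_1,2\theta_2,\dots$. The affine majorants $k\mapsto k\theta_1$ and $k\mapsto(n+k)\theta_n$ show that $P_0=0$ and $P_n\le2n\theta_n$. Hence the increments $p_n:=P_n-P_{n-1}$ decrease to $0$. By (4.2),

$$\sum_n\lambda_np_n=\sum_n(\lambda_n-\lambda_{n+1})P_n=\infty.$$

In particular, all $p_n$ are positive. Define

$$h_n:=\sum_{k\ge n}(p_k-p_{k+1})\frac{k-n+1}{k}.$$

Then $p_{2n}/2\le h_n\le p_n$. Moreover, $h_n-h_{n+1}=\sum_{k\ge n}(p_k-p_{k+1})/k$ is nonnegative and nonincreasing. Since $(\lambda_np_n)$ is nonincreasing,

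$$\sum_n\lambda_nh_n\ge\tfrac12\sum_n\lambda_{2n}p_{2n}=\infty.$$

Put

$$a_n:=\lambda_n+h_n-h_{n+1},\qquad\Gamma_n:=\sum_{k\le n}h_k,\qquad\Gamma'_n:=a_1+\sum_{k<n}a_k.$$

Both $(h_n)$ and $(a_n)$ are positive and decrease to $0$. With $C_1:=1+(a_1+h_1)/\lambda_1$, we have

$$nh_n\le\Gamma_n\le2n\theta_n,\qquad na_n\le\Gamma'_n\le C_1\Lambda_n\le C_1/\theta_n. \tag{4.3}$$

(II) *The oscillating coordinate.* Let $d_n:=a_nh_{n+1}/(4C_1)$. Then $\sum_nd_n=\infty$, because $a_n\ge\lambda_{n+1}$. By $C_1\ge1$ and (4.3),

$$d_n\le\tfrac14a_nh_{n+1},\qquad d_n\le\frac{a_n}{2\Gamma'_{n+1}}. \tag{4.4}$$

We define $s_n\in[0,1]$ in phases $n_j\le n<n_{j+1}$, starting from $n_0:=1$ and $s_1:=0$. The target of phase $j$ is $t_j:=1$ for even $j$ and $t_j:=0$ for odd $j$. During this phase, $s_{n+1}$ is the point of $[s_n-d_n,s_n+d_n]$ nearest to $t_j$. The target is first reached at some index $k_j$, after which $s_n$ stays constant. We end the phase at an index $n_{j+1}>k_j$ so large that

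$$a_{n_{j+1}}\le\tfrac12a_{k_j},\qquad h_{n_{j+1}+1}\le\tfrac12h_{k_j+1},\qquad\Lambda_{k_j}\le\frac{\Lambda_{n_{j+1}}}{j+1}. \tag{4.5}$$

(III) *The prescribed values of $T$.* In $E:=L^2(0,\infty)$, let $\eta_n$ be the indicator function of $(0,\Gamma_n^2)$, and let $\xi_n:=\eta_n/\Gamma_n$. Define $\eta_n'$ and $\xi_n'$ in the same way from $\Gamma_n'$. The vectors $\xi_n$ have unit norm, and

$$\langle\xi_n,\xi_m\rangle=\frac{\Gamma_n}{\Gamma_m}\quad(n\le m),\qquad\langle\eta_N,\xi_n\rangle=\frac{\min\{\Gamma_n,\Gamma_N\}^2}{\Gamma_n}.$$

It follows that

$$\langle\eta_N,\xi_{n+1}-\xi_n\rangle=h_{n+1}\ \ (n<N),\qquad\langle\eta_N,\xi_{n+1}-\xi_n\rangle\ge-h_{n+1}\ \ (n\ge N). \tag{4.6}$$

The same relations hold for the primed vectors, with $a_n$ in place of $h_{n+1}$.

Identify $\mathbb R\times\mathbb R\times E\times E$ with a closed subspace of $H$. Put

$$e:=(0,1,0,0),\qquad f(x):=-\langle e,x\rangle,\qquad\beta_N:=8\theta_N,\qquad\mu_N:=\frac{4C_1}{N\theta_N}.$$

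Both $(\beta_N)$ and $(\mu_N)$ are nonincreasing. By (4.3),

$$\beta_N\ge4h_N,\qquad\mu_N\ge4a_N,\qquad\mu_N\Gamma_N\le8C_1,\qquad\beta_N\Gamma'_N\le8C_1. \tag{4.7}$$

Hence the following three sequences are bounded:

$$\begin{aligned}x_n&:=(s_n,\ h_n,\ \xi_n,\ \xi_n'),\\ w_n&:=x_n+\lambda_ne=(s_n,\ h_{n+1}+a_n,\ \xi_n,\ \xi'_n),\\ y_N&:=(0,\ \beta_N+\mu_N,\ \mu_N\eta_N,\ \beta_N\eta'_N).\end{aligned}$$

We prescribe

$$T(w_n):=x_{n+1},\qquad T(y_N):=y_N-\mu_Ne,\qquad T(0):=0. \tag{4.8}$$

(IV) *Proof that* (4.8) *does not increase distances.* This will also show that (4.8) is consistent. There are three kinds of pairs.

*Two of the points $y_N$ and $0$.* Only the second coordinate changes, from $\beta_N+\mu_N$ to $\beta_N$. Since both $(\beta_N)$ and $(\mu_N)$ are positive and nonincreasing, the distance does not increase.

*A point $w_n$ and a point $y_N$ or $0$.* By (4.4), $s_n^2-s_{n+1}^2\ge-2d_n\ge-2a_nh_{n+1}$. This gives $\|w_n\|\ge\|x_{n+1}\|$. In the difference

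$$X:=\|w_n-y_N\|^2-\|T(w_n)-T(y_N)\|^2,$$

the second coordinate contributes at least $2(h_{n+1}-\beta_N)(a_n-\mu_N)$. Therefore

$$\tfrac12X\ge\beta_N\mu_N-\mu_Nh_{n+1}-\beta_Na_n+\mu_N\langle\eta_N,\xi_{n+1}-\xi_n\rangle+\beta_N\langle\eta'_N,\xi'_{n+1}-\xi'_n\rangle.$$

For $n<N$, the right-hand side equals $\beta_N\mu_N$ by (4.6). For $n\ge N$, it is at least $\beta_N\mu_N-2\mu_Nh_{n+1}-2\beta_Na_n$, which is nonnegative by (4.7).

*Two points $w_n$ and $w_m$ with $n<m$.* Put $q:=1-\Gamma_n'/\Gamma_m'\in(0,1)$. The fourth coordinate contributes to $\|w_n-w_m\|^2-\|x_{n+1}-x_{m+1}\|^2$ the amount

$$X_4:=2\Big(\frac{\Gamma'_{n+1}}{\Gamma'_{m+1}}-\frac{\Gamma'_n}{\Gamma'_m}\Big)=2\,\frac{a_n\Gamma'_m-a_m\Gamma'_n}{\Gamma'_m\Gamma'_{m+1}}\ge\frac{2qa_m}{\Gamma'_{m+1}}\ge4qd_m.$$

By the same calculation, the third coordinate contributes a nonnegative amount. The second coordinate contributes at least

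$$X_2:=2(h_{n+1}-h_{m+1})(a_n-a_m)\ge0.$$

The first coordinate contributes $A+B$, where

$$A:=(s_m-s_n)^2-(s_m-s_{n+1})^2,\qquad B:=(s_m-s_{n+1})^2-(s_{m+1}-s_{n+1})^2.$$

We first check that $A+X_2\ge0$. Let $n$ belong to phase $j$. If $n\ge k_j$ or $m\le n_{j+1}$, then $s_{n+1}$ lies between $s_n$ and $s_m$, so $A\ge0$. Otherwise, (4.5) and (4.4) give

$$X_2\ge\tfrac12a_nh_{n+1}\ge2d_n\ge|A|.$$

It remains to check that $B+X_4\ge0$. By (4.4) and the monotonicity of $(a_k)$,

$$\sum_{k=n+1}^md_k\le\frac{\Gamma'_m-\Gamma'_n}{2\Gamma'_n}=\frac q{2(1-q)}.$$

So $|s_m-s_{n+1}|$ and $|s_{m+1}-s_{n+1}|$ are both at most $\min\{1,q/(2(1-q))\}\le2q$. Hence $|B|\le4qd_m\le X_4$.

(V) *Proof of* (a) *and* (b). Extend (4.8) to $H$ by the Kirszbraun–Valentine theorem. Compose the extension with the projection onto a closed ball containing all the prescribed values. This gives a nonexpansive mapping $T$ with bounded range that satisfies (4.8).

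Since $N\theta_N^2\ge c_1^2$, there is a constant $C_2$ with

$$\beta_N+\mu_N+\frac1{N\mu_N}\le C_2\theta_N\le C_2\,\omega(1/N). \tag{4.9}$$

For every $x\in H$,

$$\langle y_N-T(y_N),x-y_N\rangle=\mu_N\big(-f(x)-\beta_N-\mu_N\big). \tag{4.10}$$

If $x\in\mathrm{Fix}(T)$, the left-hand side is nonpositive by (2.2). Dividing by $\mu_N$ and letting $N\to\infty$ gives $f(x)\ge0$. Thus $f^\star=0$ and $0\in S$.

With $\rho:=\sup_N\|y_N\|$, every $y_N$ belongs to $V$. If $G(x)\le1/N$, then (4.9) and (4.10) give $-f(x)\le C_2\omega(1/N)$. For $1/(N+1)<\epsilon\le1/N$, we conclude that

$$\delta(\epsilon)\le\delta(1/N)\le C_2\,\omega(1/N)\le2C_2\,\omega(\epsilon).$$

This proves (a).

Since $\nabla f=-e$, (4.8) shows that $(x_n)$ is the sequence generated by Algorithm 3.1. By (4.5), the first coordinate of $z^{(1)}_{n_{j+1}}$ is within $1/(j+1)$ of $t_j$. Hence $(z_n^{(1)})$ does not converge weakly. For each $m$, we have $z_n^{(m)}-z_n^{(1)}\to0$, because $(x_n)$ is bounded and $\Lambda_n\to\infty$. This proves (b). □

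Theorems 3.2 and 4.1 together give the following criterion.

**Corollary 4.2.** *Let $H$ and $\omega$ be as in Theorem 4.1, and let $(\lambda_n)$ satisfy* (i)–(iii). *The following are equivalent.*

(a) *The averages of Algorithm 3.1 converge weakly to a solution whenever* (A1)–(A4) *hold and, for some $u\in S$ and $\rho>0$, $\delta(\epsilon)=O(\omega(\epsilon))$ as $\epsilon\downarrow0$.*

(b) $\sum_nn(\lambda_n-\lambda_{n+1})\,\omega(1/n)<\infty$.

For $\omega(\epsilon)=\epsilon^\beta$ with $0<\beta\le1/2$, condition (b) is equivalent to $\sum_n\lambda_nn^{-\beta}<\infty$, by the identity in (3.7).

## 5 Examples

The function $\delta$ can be estimated from familiar regularity properties, which are needed near one solution only. We write $d(x)$ for the distance from $x$ to $\mathrm{Fix}(T)$.

**Proposition 5.1.** *Assume* (A1)–(A3). *Let $u\in S$, and let $\rho$ be so small that $f$ is $L$-Lipschitz continuous on $U$. Let $\kappa>0$, $0<\gamma\le1$ and $q\ge2$.*

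(a) *If $f(x)\ge f^\star-\kappa\|x-T(x)\|^\gamma$ on $U$, then $\delta(\epsilon)=O(\epsilon^{\gamma/(1+\gamma)})$. The same conclusion holds if $d(x)\le\kappa\|x-T(x)\|^\gamma$ on $U$.*

(b) *If $\langle x-T(x),x-u\rangle\ge\kappa\, d(x)^q$ on $U$, then $\delta(\epsilon)=O(\epsilon^{1/q})$.*

*Consequently, $\lambda_n=n^{-a}$ satisfies* (i)–(iii) *and* (C1) *for $1/(1+\gamma)<a\le1$ in case* (a), *and for $1-1/q<a\le1$ in case* (b).

*Proof.* The projection onto $\mathrm{Fix}(T)$ maps $U$ into itself. Hence $f^\star-f(x)\le Ld(x)$ on $U$, and the second assertion of (a) follows from the first.

(a) Let $\mu>0$, and let $J$ be as in Subsection 2.1. By Browder's theorem, there is $y\in U$ with $y=J(T(y))$. By (2.1),

$$\langle y-T(y),x-y\rangle\ge\mu\,(f(y)-f(x))\quad(x\in U).$$

Taking $x=u$ and using (2.2), we see that $y\in V$. Taking $x=T(y)$, we get $\|y-T(y)\|\le L\mu$. So every $x\in V$ with $G(x)\le\epsilon$ satisfies

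$$f^\star-f(x)\le f^\star-f(y)+\epsilon/\mu\le\kappa(L\mu)^\gamma+\epsilon/\mu.$$

Choose $\mu:=\epsilon^{1/(1+\gamma)}$.

(b) For $x\in V$, put $y:=(x+u)/2\in V$. Then $\kappa\,d(y)^q\le\langle y-T(y),x-y\rangle\le G(x)$. Also, $f^\star-f(x)\le2(f^\star-f(y))\le2Ld(y)$. These two inequalities give the bound.

The last assertion follows from (3.7). □

**Example 5.2 (Semialgebraic mappings).** Let $H$ be finite-dimensional, assume (A1)–(A3), and suppose that the graph of $T$ is semialgebraic. On $U$, the functions $d(x)$ and $\|x-T(x)\|$ are continuous and semialgebraic, and they have the same zeros. The Łojasiewicz inequality [5, Corollary 2.6.7] gives $d(x)\le\kappa\|x-T(x)\|^\gamma$ on $U$ for some $\kappa>0$ and $\gamma\in(0,1]$. Thus (C1) holds for $\lambda_n=c/(n+1)$ with any $c>0$, and $\gamma$ need not be known.

All the experiments in [12, Section 4] use such mappings and step sizes, with a quadratic objective. Hypothesis (1.2) was checked numerically there. Theorem 3.2 proves that the averages converge in all those problems, from every initial point.

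**Example 5.3 (An isometry without an error bound).** Let $H:=\ell^2(\mathbb Z)$ and $(T(x))(j):=x(j-1)$, so that $\mathrm{Fix}(T)=\{0\}$. Suppose that $f$ satisfies (A1) and has a subgradient $b\in\ell^1(\mathbb Z)$ at $0$. For every $j$,

$$x(j)^2=\sum_{i\le j}\big(x(i)^2-x(i-1)^2\big)\le2\|x\|\,\|x-T(x)\|.$$

Hence $f(x)\ge f^\star-\sqrt{2\rho}\,\|b\|_1\|x-T(x)\|^{1/2}$ on $U$. By Proposition 5.1(a), (C1) holds for $\lambda_n=n^{-a}$ with $2/3<a\le1$.

Neither (1.2) nor (1.3) need hold here. Take $f(x):=x(0)+x(1)$. The run starting at $0$ has $f(x_{n+1})=-\lambda_n<f^\star$ for all $n$, so (1.2) fails. The vectors $v_N(j):=-\sqrt N\max\{1-|j|/N,0\}$ satisfy

$$-f(v_N)\ge\sqrt N,\qquad\langle v_N-T(v_N),v_N\rangle=\tfrac12\|v_N-T(v_N)\|^2=1.$$

So every term of (1.3) with $p=-\nabla f$ is infinite, whatever the step sizes. Rescaling $v_N$ to norm $\rho$ also shows that $\|x-T(x)\|\to0$ does not force $d(x)\to0$ on $U$.

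**Remark 5.4.** Under the growth condition of Proposition 5.1(b), our range $a>1-1/q$ agrees with the one obtained from (1.3) for a different algorithm in [6]. At the logarithmic borderline, (1.3) can admit step sizes that (C1) excludes, so neither condition implies the other. Corollary 4.2 is a statement about classes of problems in infinite dimension. It does not assert that (C1) is necessary for an individual problem or in a fixed finite dimension.
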